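# Joint Compression and Detection with Corrupted Samples: Error Exponents and a Sharp Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor describes $N$ white Gaussian samples with $k$ bits, so that a second sensor can decide whether both observe a common signal with an unknown delay. One corrupted sample defeats the maximum-index detector of Weiss and Lancho. We ask how much better any scheme can do against an adversary who sees only the first sensor's block and replaces $t$ of its samples. For deterministic encoders, with $N\ge k^3$ and delays up to $N2^{o(k)}$, the breakdown point is $(1+o(1))\sqrt{kN\ln 2/2}$ at every fixed signal-to-noise ratio. For randomized encoders, with $k\ll N\le 2^{O(k)}$ and $t=o(N)$, we find the optimal false-alarm exponent. We also find the whole tradeoff between the two error exponents when $t$ is negligible relative to the breakdown point or exceeds it by a fixed factor. In the first case, corruption leaves the exponents unchanged. In the second, it costs $\log_2(t^2/N)+\log_2(1/P_{\rm MD})$ message bits to first order, where $P_{\rm MD}$ is the misdetection probability. A frequency-hopped extremum encoder attains these exponents.

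## I. Introduction

Sensors that share a crowded spectrum receive interference as well as thermal noise. A receiver that holds all the data can limit the influence of a few bad samples by clipping them [6]. A distant sensor on a low-rate link has a harder task, because the bad samples may decide which small part of its data is reported.

Extremum encoding is a clear instance. In the maximum-index detector (MID) of Weiss and Lancho [1], one sensor reports the position of the largest of $N=2^k$ samples, and the other looks for a large sample nearby. They derive its false-alarm (FA) and misdetection (MD) probabilities, and Weiss [2] extends it to continuous time. The encoder originates in correlation estimation [3], [4]. For clean, aligned data, Sahasranand and Tyagi [5] give an achievable tradeoff between the two errors, with matching converses when either error is held fixed. These works assume uncorrupted samples. Source coding from jammed observations is studied in [7], for reconstruction at a positive rate.

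This leads to the question studied here: *How many corrupted samples can a $k$-bit detector tolerate, and how many of its bits must it spend to do so?* For the white Gaussian model of [1], with corruption at the encoder, we prove a nonasymptotic converse for all schemes. We then construct schemes that match it in the regimes stated in the abstract. For example, take $N=2^k$ and delays up to $N$. The MID tolerates no corrupted sample. The best deterministic encoder tolerates about $\sqrt{(N\ln N)/2}$, and a randomized encoder tolerates $N^\gamma$ for every $\gamma<1$.

Several ingredients are known. Attacks based on concentration of measure appear in coin flipping [8] and adversarial learning [9]. Transmitting the index of a randomly chosen code is Ahlswede's elimination technique [10]. A direct union bound over attacks would make this index about $\log_2 t$ bits long. We reduce that term to $\log_2(t^2/N)$ by Maurey's empirical method, as used in compressed sensing [11], and we prove that this cost is necessary.

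## II. Problem Formulation

Sensor 1, the encoder, observes $\mathbf x=(x[0],\dots,x[N-1])$. Sensor 2, the decoder, observes $y=\{y[n]\}_{n\in\mathbb Z}$. Let $x[n]$ and $z[n]$, $n\in\mathbb Z$, be independent standard Gaussian variables. Fix $\rho\in(0,1)$ and put $\bar\rho=\sqrt{1-\rho^2}$. The hypotheses are

$$
\mathcal H_0:\ y[n]=z[n],\qquad\qquad \mathcal H_1:\ y[n+d]=\rho\,x[n]+\bar\rho\,z[n],
$$

where the integer delay $d\in\mathcal D=\{-d_m,\dots,d_m\}$ is unknown.

This is the model of [1] scaled to unit power, with

$$
\rho=\frac{\sigma_s^2}{\sqrt{(\sigma_s^2+\sigma_1^2)(\sigma_s^2+\sigma_2^2)}}.
$$

The variances in [1] are unknown, so its null hypothesis includes the equal-power case above. Our converses therefore also apply with unknown variances. Our constructions use the scale, as does the threshold of the MID.

An *attack* is a possibly random map $\mathbf x\mapsto\mathbf x'$ that changes at most $t$ coordinates. It may depend on the scheme and on $d$. It sees neither $y$ nor the encoder's private randomness.

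The encoder sends one of $M=2^k$ messages, choosing $m$ with probability $f(m\mid\mathbf x')$. It is *deterministic*, as in [1], if $f$ takes only the values 0 and 1. The decoder declares $\mathcal H_1$ when $y$ lies in a set $\mathcal R_m$. The sensors share no randomness.

Let $P_{\rm MD}$ be the supremum of the MD probability over all delays and attacks. Let $P_{\rm FA}$ be the FA probability without an attack. This choice only strengthens the converses. Our constructions bound the FA probability for each message, so their bounds also hold under attack.

For the MID, an attack can make $x'[0]$ the largest sample. The message is then constant, and $y$ has the same law under both hypotheses. Since the MID has the same FA probability for every index, $P_{\rm FA}+P_{\rm MD}\ge1$ as soon as $t\ge1$.

We let $k\to\infty$, with $N$, $t$ and $d_m$ depending on $k$. A pair $(E_{\rm F},E_{\rm M})$ is *achievable* if some sequence of schemes has

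$$
P_{\rm FA}\le2^{-kE_{\rm F}+o(k)},\qquad P_{\rm MD}\le2^{-kE_{\rm M}+o(k)}.
$$

The exponent results assume that

$$
\frac Nk\to\infty,\quad \log N=O(k),\quad \frac tN\to0,\quad
\frac{\log_2(1+t^2/N)}k\to\lambda,\quad
\frac{\log_2(1+d_m/N)}k\to\delta, \tag{1}
$$

with $\lambda,\delta<\infty$. We write $Q$ for the standard Gaussian tail function, $(u)_+=\max(u,0)$, and

$$
t_*=\sqrt{kN\ln2/2}.
$$

## III. Main Results

We first state the results. We then describe the scheme, analyze its two error probabilities, prove the converse, and treat deterministic encoders.

**Theorem 1 (Error exponents).** *Assume (1), and let $E_{\rm F},E_{\rm M}>0$. Suppose that one of the following holds:*

- *(a) $t/t_*\to0$. In this case put $R_*=1$.*
- *(b) $\liminf t/t_*>1$. In this case put $R_*=(1-\lambda-E_{\rm M})_+$.*

*Then $(E_{\rm F},E_{\rm M})$ is achievable if*

$$
\sqrt{E_{\rm F}+\delta}+\bar\rho\sqrt{E_{\rm M}}<\rho\sqrt{R_*}, \tag{2}
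$$

*and is not achievable if the reverse strict inequality holds. In case (a), a deterministic encoder suffices.*

**Corollary 1 (Neyman–Pearson exponent).** *Under (1) alone, the supremum of the FA exponents attainable with $P_{\rm MD}\to0$ is $\big(\rho^2(1-\lambda)-\delta\big)_+$.*

**Theorem 2 (Breakdown point of deterministic encoders).**

*(i) For all $k$, $N$, $d_m$ and $t\ge t_*$, every scheme with a deterministic encoder satisfies*

$$
P_{\rm FA}+P_{\rm MD}\ge1-2\exp\!\Big(-\frac{(t-t_*)^2}{2N}\Big). \tag{3}
$$

*The right side tends to 1 if $t\ge(1+\epsilon)t_*$ for a fixed $\epsilon>0$.*

*(ii) Suppose that $N\ge k^3$, $\log(1+d_m/N)=o(k)$, and $t\le(1-\epsilon)t_*$ for a fixed $\epsilon\in(0,1)$. Then there are schemes with deterministic encoders for which $P_{\rm FA}+P_{\rm MD}\to0$.*

### A. Proposed Joint Compression and Detection Scheme

The encoder looks for extrema among narrowband averages of long stretches of samples. The magnitude of such an average changes little under a small shift. Choosing its frequency at random makes it hard to jam.

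*Scheme definition.* Fix constants $R\in(0,1]$, $\eta\in(0,1/2)$, $b>0$, and an integer $J\ge2$. Put

$$
r=\lfloor Rk/\log_2J\rfloor,\qquad B=\lfloor2^{(1-R)k}\rfloor,
$$

and let $\ell$ be the largest odd integer not exceeding $N/(rJ)$. Thus $r=\Theta(k)$ and $\ell=\Theta(N/k)\to\infty$.

Divide the first $rJ\ell$ indices into $r$ consecutive *hops*. Divide hop $i$ into $J$ consecutive *slots* $S_{i,j}$ of length $\ell$. For a sequence $v$ and $q\in\{1,\dots,\ell-1\}$, define

$$
F^q_{i,j}(v)=\ell^{-1/2}\sum_{n\in S_{i,j}}v[n]\,e^{-2\pi\mathrm i qn/\ell}.
$$

A *pattern* is a vector $(q_1,\dots,q_r)\in\{1,\dots,\ell-1\}^r$. Both sensors hold a public table of $B$ patterns, supplied by Lemma 1 below.

1. **Encoder (Sensor 1).** Clip each sample to $[-b,b]$. Choose a table entry uniformly at random, and compute
$$
j_i=\arg\max_{1\le j\le J}\big|F^{q_i}_{i,j}(\operatorname{clip}\mathbf x')\big|,\qquad i=1,\dots,r.
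$$
Send the table index and $j_1,\dots,j_r$. There are $BJ^r\le2^k$ messages.

2. **Decoder (Sensor 2).** Let $\mathcal G$ consist of every $\lceil\ell/k\rceil$-th element of $\mathcal D$, starting at $d_m$ and counting down. Compute
$$
T_g=\sum_{i=1}^r\big|F^{q_i}_{i,j_i}(y[\,\cdot+g])\big|^2,\qquad g\in\mathcal G.
$$

3. **Decision rule.** Declare $\mathcal H_1$ if $\max_gT_g\ge\tau$, where
$$
(1-\eta)\tau=kE_{\rm F}\ln2+\ln|\mathcal G|+r\ln(1/\eta).
$$

Each $d\in\mathcal D$ has a grid point $g=d+\Delta$ with $0\le\Delta\le\ell/k$. Also,

$$
|\mathcal G|\le1+2d_mk/\ell\le2^{\delta k+o(k)}.
$$

When $R=1$, the table has one entry and the encoder is deterministic.

### B. Performance Analysis

Since $\ell$ is odd, $2q\not\equiv0\pmod\ell$. For white standard Gaussian input, each $F^q_{i,j}$ is therefore circular complex Gaussian, and its squared modulus is a unit exponential variable. Different slots are independent. A sum $\Gamma$ of $r$ such variables satisfies the Chernoff bound

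$$
\mathbb P(\Gamma\ge u)\le\eta^{-r}e^{-(1-\eta)u}. \tag{4}
$$

#### False-alarm probability

**Proposition 1 (FA probability).** *For every message $m$, the scheme has $\mathbb P(y\in\mathcal R_m)\le2^{-kE_{\rm F}}$.*

*Proof.* For a fixed message, each $T_g$ has the law of $\Gamma$. Apply (4) and sum over $\mathcal G$. ∎

#### Misdetection probability

An attack acts through the vector $\mathbf e=\operatorname{clip}\mathbf x'-\operatorname{clip}\mathbf x$. It has at most $t$ nonzero entries, each of magnitude at most $2b$. Call any such vector *admissible*. For a given pattern, say that $\mathbf e$ *hits* hop $i$ if $\max_j|F^{q_i}_{i,j}(\mathbf e)|>2$.

**Lemma 1 (Hopping table).** *Assume (1). Suppose that either $R<1-\lambda-E_{\rm M}$, or $R=1$ and $t/t_*\to0$. For large $k$, there is a table such that every admissible $\mathbf e$ hits fewer than $\eta r$ hops in all but a fraction $2^{-kE_{\rm M}}$ of its entries.*

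*Proof.* A hit requires more than $\sqrt\ell/b$ corrupted samples in the hop. In the second case, the number of hits is thus at most $bt/\sqrt\ell=O(kt/t_*)=o(r)$ for any pattern.

In the first case, we begin by grouping the admissible vectors into few classes. We may assume $t\ge1$. Put

$$
A=2bt,\qquad s=\lceil18A^2\ln(8N)/\ell\rceil.
$$

Let $\mathbf u_n$ be the $n$-th coordinate vector. Given $\mathbf e$, draw a random vector that equals $A\operatorname{sgn}(e[n])\mathbf u_n$ with probability $|e[n]|/A$, and equals zero with the remaining probability. Its mean is $\mathbf e$. Let $\tilde{\mathbf e}$ be the average of $s$ independent draws.

There are at most $N$ functionals $F^q_{i,j}$, and each has modulus at most $A/\sqrt\ell$ on one draw. By Hoeffding's inequality, the real and imaginary parts of all $F^q_{i,j}(\tilde{\mathbf e}-\mathbf e)$ have magnitude at most $1/3$, except with probability

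$$
4N\exp\big(-s\ell/(18A^2)\big)\le1/2.
$$

Assign one such $\tilde{\mathbf e}$ to each admissible $\mathbf e$. This defines at most $(2N+1)^s$ classes. Within a class, any two values of a functional differ by at most $2\sqrt2/3<1$. By (1),

$$
s\ln(2N+1)\le2^{\lambda k+o(k)}. \tag{5}
$$

Choose an admissible representative $\mathbf e_0$ of each class. If any member of the class hits hop $i$, then $\max_j|F^{q_i}_{i,j}(\mathbf e_0)|>1$. For a uniformly random pattern, the latter events are independent over $i$. By Parseval's identity in each slot and Markov's inequality, their probabilities sum to at most

$$
\frac{\|\mathbf e_0\|_2^2}{\ell-1}\le\frac{4b^2t}{\ell-1}=o(r).
$$

A sum $X$ of independent indicators satisfies $\mathbb P(X\ge u)\le(e\,\mathbb EX/u)^u$. Hence at least $\eta r$ of these events occur with probability at most $p_k=(o(1))^{\eta r}$, which decays faster than every exponential in $k$. Call such a pattern *bad* for the class.

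Draw $B$ patterns independently, and put $\beta=2^{-kE_{\rm M}}$. For large $k$, the probability that at least $\beta B$ of them are bad for a given class is at most $(ep_k/\beta)^{\beta B}\le e^{-\beta B}$. Since $1-R-E_{\rm M}>\lambda$, (5) gives $(2N+1)^se^{-\beta B}<1$. Some table therefore works for every class. ∎

**Proposition 2 (MD probability).** *Under the assumptions of Lemma 1, suppose that*

$$
\sqrt{E_{\rm F}+\delta}+\bar\rho\sqrt{E_{\rm M}}<\rho\sqrt R.
$$

*Then $\eta$, $J$ and $b$ can be chosen so that $P_{\rm MD}\le3\cdot2^{-kE_{\rm M}}$ for large $k$.*

*Proof.* We choose $\eta$ small, then $J$ large, then $b$ large. Fix a delay $d$, its grid point $g=d+\Delta$, and an attack. Condition on the pattern, and omit the superscript $q_i$. Call hop $i$ *regular* if:

- $\max_j|F_{i,j}(\mathbf x)|^2\ge(1-\eta)\ln J$;
- $|F_{i,j}(\operatorname{clip}\mathbf x-\mathbf x)|\le1$ for every $j$;
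- $|F_{i,j}(y[\,\cdot+g])|\ge|F_{i,j}(y[\,\cdot+d])|-1$ for every $j$.

The first condition fails with probability $(1-J^{\eta-1})^J\le e^{-J^\eta}$. By Chebyshev's inequality, the second fails with probability at most $J\,\mathbb E(|x[0]|-b)_+^2$. This is at most $e^{-J^\eta}$ for large $b$.

Up to a phase factor, the two coefficients in the third condition differ by $2\Delta$ boundary terms, of total variance $2\Delta/\ell\le2/k$. That condition therefore fails with probability at most $2J/k$. For large $k$, a hop is thus irregular with probability at most $p=3e^{-J^\eta}$.

Regularity depends only on the pairs $(x[n],y[n+d])$ with $n$ in the hop or among the next $\Delta$ indices. Hops of the same parity are consequently independent. In any set of hops, at least half have the same parity, so

$$
\mathbb P(\text{at least }\eta r\text{ hops are irregular})\le2^rp^{\eta r/2}\le2^{-kE_{\rm M}}.
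$$

The last step holds for large $J$, because $J^\eta/\log J\to\infty$.

The vector $\mathbf e$ is independent of the table index. By Lemma 1, with probability at least $1-2\cdot2^{-kE_{\rm M}}$, at least $(1-2\eta)r$ hops are regular and not hit.

In such a hop, every coefficient computed by the encoder is within 3 of $F_{i,j}(\mathbf x)$. The selected slot therefore satisfies $|F_{i,j_i}(\mathbf x)|\ge\sqrt{(1-\eta)\ln J}-6$. It follows that

$$
|F_{i,j_i}(y[\,\cdot+g])|+\bar\rho\,|F_{i,j_i}(z)|\ge\mu,\qquad \mu=\rho\sqrt{(1-\eta)\ln J}-7,
$$

and $\mu>0$ for large $J$. Put $\Gamma=\sum_{i=1}^r|F_{i,j_i}(z)|^2$. The triangle inequality over these hops gives

$$
\sqrt{T_g}+\bar\rho\sqrt\Gamma\ge\mu\sqrt{(1-2\eta)r}.
$$

The noise $z$ is independent of the message, so (4) applies to $\Gamma$. Define $\tau'$ by $(1-\eta)\tau'=kE_{\rm M}\ln2+r\ln(1/\eta)$. Then $\mathbb P(\Gamma\ge\tau')\le2^{-kE_{\rm M}}$.

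It remains to check that $\mu\sqrt{(1-2\eta)r}\ge\sqrt\tau+\bar\rho\sqrt{\tau'}$. After division by $\sqrt{k\ln2}$, this holds for large $k$ if

$$
\mu\sqrt{\frac{(1-2\eta)R}{\ln J}}>\frac{\sqrt{E_{\rm F}+\delta+\zeta}+\bar\rho\sqrt{E_{\rm M}+\zeta}}{\sqrt{1-\eta}},\qquad\zeta=\frac{R\ln(1/\eta)}{\ln J}.
$$

The assumed strict inequality gives this for small $\eta$ and large $J$. ∎

### C. A Nonasymptotic Converse for All Schemes

We now show that a robust message must be largely random. If the encoder puts much weight on a few messages, an attack can steer it toward a list chosen without reference to the data. The tool is the following standard form of the blowing-up lemma.

**Lemma 2 (Steering).** *Let $\mathcal A\subset\mathbb R^N$ be a Borel set with $\mathbb P(\mathbf x\in\mathcal A)\ge p>0$, and let $0<\xi\le1$. If*

$$
t\ge\sqrt{N/2}\,\Big(\sqrt{\ln(1/p)}+\sqrt{\ln(1/\xi)}\Big),
$$

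*then some attack has $\mathbb P(\mathbf x'\in\mathcal A)\ge1-\xi$.*

*Proof.* Let $H$ be the Hamming distance from $\mathbf x$ to $\mathcal A$. Changing one coordinate changes $H$ by at most 1. McDiarmid's inequality [12] therefore bounds each of $\mathbb P(\pm(H-\mathbb EH)\ge u)$ by $e^{-2u^2/N}$.

Since $\mathbb P(H=0)\ge p$, the lower tail gives $\mathbb EH\le\sqrt{(N/2)\ln(1/p)}$. The upper tail then gives $\mathbb P(H>t)\le\xi$. The attack moves to a point of $\mathcal A$ within distance $t$ whenever one exists. The Jankov–von Neumann theorem provides a measurable choice. ∎

**Proposition 3 (Converse).** *Suppose that a scheme has $P_{\rm FA}\le\alpha$ and $P_{\rm MD}\le\beta$, where $0<\alpha,\beta\le2^{-8}$. Put*

$$
W=1+\Big\lfloor\frac{2d_m}N\Big\rfloor,\qquad
L=\Big\lfloor\frac{(t-2\sqrt N)_+^2}{t_*^2}\Big\rfloor,\qquad
K=\begin{cases}4M,&L=0,\\ 12\beta M/L,&L\ge1.\end{cases}
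$$

*Then $K\ge2$, and*

$$
Q^{-1}(128\alpha/W)+\bar\rho\,Q^{-1}(32\beta)\le\rho\big(1+\sqrt{2\ln K}\big). \tag{6}
$$

*Proof.* Call a message *quiet* if $\mathbb P(y\in\mathcal R_m)\le4\alpha$. Without an attack, the message is quiet with probability at least $3/4$, by Markov's inequality. Put $\theta=K/(4M)$. For quiet $m$, define

$$
g_m(\mathbf x)=f(m\mid\mathbf x)\,\mathbf 1\{f(m\mid\mathbf x)\le\theta\},\qquad\pi_m=\mathbb E\,g_m(\mathbf x).
$$

*Step 1: the encoder must spread its choice.* We claim that

$$
\sum_{m\text{ quiet}}\pi_m\ge1/2. \tag{7}
$$

If $L=0$, then $\theta=1$ and the claim is immediate. Otherwise $\theta=3\beta/L$. For a multiset of $L$ quiet messages, with multiplicities $v(m)$, let

$$
\mathcal A_v=\{\mathbf x:\ f(m\mid\mathbf x)\ge v(m)\theta\ \text{ for all }m\}.
$$

Suppose that $\mathbb P(\mathbf x\in\mathcal A_v)\ge M^{-L}/8$. By the definition of $L$,

$$
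t\ge\sqrt L\,t_*+2\sqrt N\ge\sqrt{N/2}\,\Big(\sqrt{\ln(8M^L)}+\sqrt{\ln4}\Big).
$$

Lemma 2 gives an attack that reaches $\mathcal A_v$ with probability at least $3/4$. The marginal law of $y$ is the same under both hypotheses. Under $\mathcal H_1$, the MD probability of this attack is therefore at least

$$
\sum_mv(m)\,\theta\;\mathbb P(\mathbf x'\in\mathcal A_v,\ y\notin\mathcal R_m)\ge L\theta\,(3/4-4\alpha)>\beta,
$$

a contradiction.

There are at most $M^L$ multisets, so $\mathbf x$ lies in no $\mathcal A_v$ with probability at least $7/8$. For such $\mathbf x$,

$$
\sum_{m\text{ quiet}}\lfloor f(m\mid\mathbf x)/\theta\rfloor<L.
$$

Since $u\le2\lfloor u\rfloor$ for $u\ge1$, the quiet messages with $f(m\mid\mathbf x)>\theta$ then carry probability at most $2\theta L=6\beta$. The left side of (7) is thus at least $3/4-1/8-6\beta\ge1/2$. As $\pi_m\le\theta$, we also get $K=4M\theta\ge2$.

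*Step 2: reduction to one message.* From now on there is no attack. Consider the delays $d_w=-d_m+(w-1)N$ for $1\le w\le W$. The blocks $\mathbf y_w=(y[n+d_w])_{n=0}^{N-1}$ are disjoint.

For $\pi_m>0$, let $\beta_{m,w}$ be the probability that $y\notin\mathcal R_m$ when the delay is $d_w$ and $\mathbf x$ has density $g_m/\pi_m$ relative to its Gaussian law. Since $g_m\le f(m\mid\cdot)$,

$$
\sum_m\pi_m\,\frac1W\sum_w\beta_{m,w}\le\beta.
$$

By (7), the quiet messages with $\pi_m\ge1/(4M)$ have total weight at least $1/4$. One of them has $W^{-1}\sum_w\beta_{m,w}\le4\beta$. Fix this message. Its density $u=g_m/\pi_m$ is bounded by $K$.

*Step 3: reduction to one block.* Under $\mathcal H_0$, define $h_w(\mathbf y_w)=\mathbb P(y\in\mathcal R_m\mid\mathbf y_w)$, and let $\mathcal S_w=\{h_w\ge1/2\}$. Centered functions of different blocks are orthogonal. Bessel's inequality gives

$$
\sum_w\operatorname{Var}h_w\le\operatorname{Var}\mathbf 1\{y\in\mathcal R_m\}\le4\alpha.
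$$

Since $\mathbb Eh_w\le1/4$, Chebyshev's inequality yields $\sum_w\mathbb P(\mathbf y_w\in\mathcal S_w)\le64\alpha$.

At delay $d_w$, the rest of $y$ is independent of $(\mathbf x,\mathbf y_w)$. Write $\mathbb P_u$ for the law at this delay when $\mathbf x$ has density $u$. Outside $\mathcal S_w$, the decoder rejects with conditional probability at least $1/2$. Hence $\mathbb P_u(\mathbf y_w\notin\mathcal S_w)\le2\beta_{m,w}$.

The average over $w$ of

$$
\frac{W\,\mathbb P(\mathbf y_w\in\mathcal S_w)}{64\alpha}+\frac{\mathbb P_u(\mathbf y_w\notin\mathcal S_w)}{8\beta}
$$

is therefore at most 2. For some $w$,

$$
\mathbb P(\mathbf y_w\in\mathcal S_w)\le128\alpha/W,\qquad\mathbb P_u(\mathbf y_w\notin\mathcal S_w)\le16\beta. \tag{8}
$$

*Step 4: Gaussian isoperimetry.* We use Borell's theorem [13]. Let $X,Y$ be standard Gaussian vectors whose coordinate pairs are independent with correlation $\rho$. If $\mathbb P(X\in\mathcal A)=Q(a)$ and $\mathbb P(Y\in\mathcal S)\le Q(c)$, then

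$$
\mathbb P(X\in\mathcal A,\ Y\in\mathcal S)\le\mathbb P(X_1>a,\ Y_1>c).
$$

Apply it in dimension $N+1$, with

$$
\mathcal A=\{(\mathbf x,x_0):Q(x_0)\le u(\mathbf x)/K\},\qquad\mathcal S=\mathcal S_w\times\mathbb R.
$$

Here $a=Q^{-1}(1/K)\in[0,\sqrt{2\ln K}]$ and $c=Q^{-1}(128\alpha/W)$. Conditioning on $\mathcal A$ gives $\mathbf x$ the density $u$. Also, $Q(a+1)\le Q(a)/2$ for $a\ge0$. By (8),

$$
16\beta\ge\mathbb P(Y_1\le c\mid X_1>a)\ge\frac12\,Q\Big(\frac{\rho(a+1)-c}{\bar\rho}\Big).
$$

Rearranging gives (6). ∎

*Proof of Theorem 1.* Achievability follows from Propositions 1 and 2. Take $R=1$ in case (a), and $R$ slightly below $R_*$ in case (b).

For the converse, apply Proposition 3 with $\alpha=2^{-kE_{\rm F}+o(k)}$ and $\beta=2^{-kE_{\rm M}+o(k)}$. We have $W=2^{\delta k+o(k)}$, and always $K\le4M$. In case (b), $\sqrt N=o(t_*)$ gives $L\ge1$ for large $k$. Then $L=\Theta(t^2/(kN))=2^{\lambda k+o(k)}$, so

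$$
K=2^{(1-\lambda-E_{\rm M})k+o(k)}.
$$

For $E>0$, we have $Q^{-1}(2^{-kE+o(k)})\sim\sqrt{2kE\ln2}$. Dividing (6) by $\sqrt{2k\ln2}$ gives the non-strict form of (2). ∎

*Proof of Corollary 1.* Propositions 1 and 2 with $R<1-\lambda-E_{\rm M}$ require no lower bound on $t$. Letting $E_{\rm M}\downarrow0$ gives achievability.

For the converse, take $\beta=2^{-8}$. If $\lambda=0$, use $K\le4M$. If $\lambda>0$, use $L=2^{\lambda k+o(k)}$. In both cases $K\le2^{(1-\lambda)k+o(k)}$. By Proposition 3, any positive FA exponent satisfies $E_{\rm F}+\delta\le\rho^2(1-\lambda)$. ∎

### D. The Breakdown Point of Deterministic Encoders

*Proof of Theorem 2(i).* Put $\xi=\exp(-(t-t_*)^2/(2N))$. Let $p_m$ be the probability of message $m$ on clean data. The attack draws a target $m'$ from this law, independently of $\mathbf x$.

With probability at least $1-\xi$, the target has $p_{m'}\ge\xi/M$. Since $t=t_*+\sqrt{2N\ln(1/\xi)}$, Lemma 2 then forces the message $m'$ with probability at least $1-\xi$. The pair $(m',y)$ has the law of the message and observation under $\mathcal H_0$. Thus the decoder declares $\mathcal H_1$ with probability at most $P_{\rm FA}+2\xi$. ∎

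To reach the same constant from below, the encoder uses only the signs of the samples. The decoder uses a nonlinearity whose conditional mean approximates the sign.

*Proof of Theorem 2(ii).* Take $I=k^2$ consecutive slots, now of length $\ell=\lfloor N/I\rfloor$. Put

$$
N_0=I\ell\sim N,\qquad\kappa=k\ln2,\qquad U=\sqrt{2\kappa I},\qquad V=\sqrt{2\kappa N_0}.
$$

Let $a_j$ be $\ell^{-1/2}$ times the sum of $\operatorname{sgn}x[n]$ over slot $j$, with $\operatorname{sgn}0=1$. Define $a'_j$ from $\mathbf x'$ in the same way. Every attack satisfies

$$
\|\mathbf a'-\mathbf a\|_1\le2t/\sqrt\ell\le(1-\epsilon+o(1))U. \tag{9}
$$

Given a codebook $\mathbf c_1,\dots,\mathbf c_M\in\{\pm1\}^I$, the encoder sends the first $m$ that maximizes $\langle\mathbf c_m,\mathbf a'\rangle$.

*Step 1: the codebook.* Put $\theta=(1-\epsilon/4)\sqrt{2\kappa/I}$. We claim that, for some codebook and with probability $1-o(1)$ over $\mathbf a$, the convex hull of the codewords contains a point $\bar{\mathbf c}$ with

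$$
\|\bar{\mathbf c}-\theta\mathbf a\|_\infty\le k^{-2}. \tag{10}
$$

By Chebyshev's and Hoeffding's inequalities, with probability $1-o(1)$,

$$
\big|\|\mathbf a\|_2^2/I-1\big|\le k^{-1/2},\qquad\|\mathbf a\|_\infty\le k^{1/4}.
$$

Fix such an $\mathbf a$, so that $\theta\|\mathbf a\|_\infty=o(1)$. The function $w(\mathbf c)=\prod_j(1+\theta a_jc_j)$ is the density, relative to uniform signs, of a product law $\mathbb P_{\mathbf a}$ with mean $\theta\mathbf a$. From $\ln(1+u)\le u-u^2/2+u^3/3$,

$$
\ln w(\mathbf c)\le\theta\langle\mathbf a,\mathbf c\rangle-\big(\tfrac12-o(1)\big)\theta^2\|\mathbf a\|_2^2.
$$

Under $\mathbb P_{\mathbf a}$, the right side has mean $((1-\epsilon/4)^2+o(1))\kappa$. Since $\theta^2\|\mathbf a\|_2^2=O(k)$, Hoeffding's inequality gives $\mathbb P_{\mathbf a}(w>M^{1-\epsilon/4})=e^{-\Omega(k)}$.

Draw the codewords independently and uniformly. As in the analysis of importance sampling [14], split $w$ at the level $M^{1-\epsilon/4}$ and bound the lower part by its variance. For any function $\chi$ with $|\chi|\le1$,

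$$
\mathbb E\Big|\frac1M\sum_mw(\mathbf c_m)\chi(\mathbf c_m)-\mathbb E_{\mathbf a}\chi\Big|\le M^{-\epsilon/8}+2\,\mathbb P_{\mathbf a}(w>M^{1-\epsilon/4})=e^{-\Omega(k)}.
$$

Apply this to $\chi=1$ and to the $I$ coordinate functions. By Markov's inequality and a union bound, the point

$$
\bar{\mathbf c}=\frac{\sum_mw(\mathbf c_m)\,\mathbf c_m}{\sum_mw(\mathbf c_m)}
$$

satisfies (10) with probability $1-o(1)$, uniformly over these $\mathbf a$. Averaging over $\mathbf a$ yields one codebook as claimed.

*Step 2: the selected codeword.* On the event of Step 1, $\|\bar{\mathbf c}\|_\infty=o(1)$ and $\langle\bar{\mathbf c},\mathbf a\rangle=(1-\epsilon/4+o(1))U$. The selected message satisfies $\langle\mathbf c_m,\mathbf a'\rangle\ge\langle\bar{\mathbf c},\mathbf a'\rangle$. By (9), for every attack and large $k$,

$$
\langle\mathbf c_m,\mathbf a\rangle\ge\langle\bar{\mathbf c},\mathbf a\rangle-(1+\|\bar{\mathbf c}\|_\infty)\|\mathbf a'-\mathbf a\|_1\ge\epsilon U/2.
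$$

Extend each codeword to a sequence $c_m[n]$ that is constant on slots and zero elsewhere. The last bound becomes

$$
\sum_nc_m[n]\operatorname{sgn}x[n]\ge\epsilon V/2. \tag{11}
$$

*Step 3: the decoder.* For a function $\phi$, put $\psi(u)=\mathbb E\,\phi(\rho u+\bar\rho z[0])$. The map $\phi\mapsto\psi$ is a contraction on Gaussian $L^2$, and it multiplies the $n$-th Hermite polynomial by $\rho^n$. Its range is therefore dense. Truncating and taking the odd part gives a bounded odd $\phi$, independent of $k$, with $\|\psi-\operatorname{sgn}\|_2\le\epsilon/10$.

Use the grid $\mathcal G$ of Section III-A with the present $\ell$, so that $|\mathcal G|=2^{o(k)}$. Declare $\mathcal H_1$ if

$$
T_g=\sum_nc_m[n]\,\phi(y[n+g])\ge\epsilon V/4\quad\text{for some }g\in\mathcal G.
$$

By Hoeffding's inequality, the FA probability of each message is at most

$$
|\mathcal G|\exp\!\big(-\epsilon^2\kappa/(16\|\phi\|_\infty^2)\big)\to0.
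$$

Under $\mathcal H_1$, take the grid point $g=d+\Delta$. The difference between $T_g$ and the left side of (11) has three terms.

- The first is $\sum_nc_m[n](\psi-\operatorname{sgn})(x[n])$. For a fixed codeword, Bernstein's inequality and $V=o(N_0)$ bound the probability that its magnitude exceeds $\epsilon V/5$ by $2e^{-(4-o(1))\kappa}$. A union bound covers all $e^\kappa$ codewords.

- The second is $\sum_nc_m[n]\big(\phi(y[n+d])-\psi(x[n])\big)$. Given $(\mathbf x,\mathbf x')$, it is centered and has variance at most $N_0\|\phi\|_\infty^2$. It is therefore $o(V)$ in probability.

- The third is $\sum_n(c_m[n-\Delta]-c_m[n])\,\phi(y[n+d])$. Its coefficients have squared norm at most $4(I+1)\Delta\le8N_0/k$. For a fixed codeword, Hoeffding's inequality bounds the probability that its magnitude exceeds $4\|\phi\|_\infty\sqrt{N_0}=o(V)$ by $2e^{-k}$. A union bound again covers all codewords.

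Thus $T_g\ge(\epsilon/2-\epsilon/5-o(1))V>\epsilon V/4$ with probability $1-o(1)$, uniformly over delays and attacks. ∎

## IV. Evaluation of the Bounds

We evaluate the results at the blocklength $N=2^k$ of [1], with $d_m\le N$, so that $\delta=0$. The exponent of the overall error under equal priors is obtained by setting $E_{\rm F}=E_{\rm M}$ in (2). The MID fails in every row below.

| Corrupted samples | Best FA exponent with $P_{\rm MD}\to0$ | Best equal-prior exponent | Deterministic encoders |
|---|---|---|---|
| $1\le t=o(\sqrt{N\ln N})$ | $\rho^2$ | $(1-\bar\rho)/(1+\bar\rho)$ | attain both |
| $t=N^\gamma$, $\ \tfrac12<\gamma<1$ | $2(1-\gamma)\rho^2$ | $(1-\gamma)(1-\bar\rho)$ | fail |
| $t=\epsilon N$, fixed $\epsilon>0$ | $0$ | $0$ | fail |

The last row follows from the second by monotonicity in $t$. As $\gamma$ passes $1/2$, the FA exponent is continuous, while the equal-prior exponent falls to a fraction $(1+\bar\rho)/2$ of its previous value. The jump occurs because each further bit of MD reliability must then be paid for with a random message bit.

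Bound (3) is also informative at the sizes simulated in [1]. For $k=12$ and $N=4096$, we have $t_*\approx130.5$. With 350 corrupted samples, every scheme with a deterministic encoder has $P_{\rm FA}+P_{\rm MD}>0.99$ at every signal-to-noise ratio.

## V. Concluding Remarks

We determined how far maximum-index detection of a white Gaussian signal can be strengthened against corruption at the encoder. Under the conditions of Theorem 2, deterministic encoders raise the breakdown point from one sample to $(1+o(1))t_*$, and no further. Beyond that point, under (1), the message must contain about $\log_2(t^2/N)+\log_2(1/P_{\rm MD})$ random bits. Spending them on a hopping pattern, and the remaining bits on extremum indices, attains the optimal exponents.

Two ranges remain open: the full tradeoff when $t/t_*$ tends to a constant in $(0,1]$, and the exact exponents for a fixed fraction of corrupted samples at general blocklengths. The hopping table and the sign codebook are obtained by random selection, and explicit constructions would be useful.
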